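# Must the Brain Do Backpropagation?

Claude

*Autonomous unpublished manuscript*

# — A First-Order Rigidity Theorem for Learning Rules That Are Stable on All Datasets

## Abstract

Predictive coding networks can implement backpropagation (BP) exactly, while most other models of learning in the brain only approximate it. This raises the question of whether exactness is needed. We consider smooth error-driven learning rules whose updates add over examples. We call such a rule *reliable* at given weights if, on every dataset that these weights fit perfectly, the linearized learning dynamics neither stall nor have a real unstable mode. For analytic networks satisfying a richness condition, we prove that every reliable rule is BP to first order in the error, up to a fixed preconditioner and a reweighting of the output error. The condition holds for every single-output analytic model whose gradient direction varies in at least two dimensions, and for generic logistic networks of any depth whose layers are moderately wider than the output. For these logistic networks, we show that (1) the teaching signals of a reliable Hebbian rule are BP errors in a fixed basis, and (2) layerwise feedback weights must be the transposed forward weights, up to neuronal gains and a mixing of the outputs. With one output and at least two hidden layers, we also show that (3) among schedules that update each layer once, a predictive coding network has exactly two reliable ones: at the first arrival of the error, and at equilibrium. The results are local in the weights and worst-case over datasets.

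## 1 Introduction

Backpropagation (BP) [1] requires precisely matched feedback pathways, which makes it difficult to accept as a theory of learning in the brain [2]. Most proposed alternatives therefore settle for an approximation. They use random feedback weights [3, 4], feedback weights with only the correct signs [5], or a limited period of neural relaxation [6]. The usual justification is that an update roughly aligned with the gradient still reduces the error.

Song et al. [7] went beyond approximation. They showed that a predictive coding network (PCN) reproduces BP exactly if each layer learns at the moment when the error first reaches it, a scheme called zero-divergent inference learning (Z-IL). Their motivation rests on a belief that is common in the field: as no better rule has been found, the brain probably uses the principle behind BP. Their theorem shows that this is possible, but not that it is necessary. It also does not say what an exact implementation achieves that a very good approximation does not.

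In this paper, we turn that belief into a theorem. We start from a requirement that does not mention gradients: a network that has mastered a task should correct a small disturbance of its weights, whichever examples of the task it then encounters. Our main contributions are as follows.

- For rich analytic networks and smooth, additive, error-driven rules, this requirement forces the update to be preconditioned BP, to first order in the error. The rule need not be local, and it need not decrease any objective. For a single output, every other rule that trains all directions makes the correct solution exponentially unstable on some dataset, however close the rule is to BP.
- Among such reliable rules, those that keep disturbances bounded under every order of examples are characterized exactly. In particular, their preconditioner is symmetric and positive definite.
- In generic logistic networks of sufficient width, reliable Hebbian rules must represent the BP errors themselves, and weight symmetry is necessary up to gains and a mixing of the outputs.
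- In generic single-output logistic PCNs with at least two hidden layers, the timing of Z-IL and full equilibrium are the only reliable ways to assign one update moment to each layer.

Section 2 sets up the problem. Section 3 states the general theorems, and Sections 4 and 5 apply them to Hebbian rules and PCNs. Sections 6 and 7 discuss related work and limitations. All proofs are in the supplementary material.

## 2 Preliminaries

### 2.1 Models and learning rules

A *model* is a real analytic map $y(\theta,x)\in\mathbb R^k$, with weights $\theta\in\mathbb R^p$ and inputs $x$ in a connected open set $X\subseteq\mathbb R^d$. We fix $\theta$ and write $J(x)=\partial y/\partial\theta$. Throughout, we assume that $J(x)$ has rank $k$ for all $x$, which holds whenever the outputs have additive biases.

Given a target $s$, the output error is $e=s-y(\theta,x)$. A *learning rule* is a function $U(\theta,x,e)\in\mathbb R^p$, defined near the fixed weights and $e=0$. For a stochastic rule, $U$ is the mean update. We impose three conditions.

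**A1 (error-driven):** $U(\cdot,x,0)=0$.

**A2 (smooth):** $U$ is continuously differentiable in $(\theta,e)$, and the matrix $B(x)=\partial U/\partial e\,(\theta,x,0)$ is analytic in $x$.

**A3 (additive):** On examples $(x_i,s_i)$ with frequencies $\mu_i>0$, the weights change by $\alpha\sum_i\mu_iU(\theta,x_i,e_i)$, where $\alpha>0$ is the learning rate.

Thus $U=B(x)e+o(|e|)$, and BP is the rule with $B=J^\top$.

Weight directions annihilated by every $J(x)$ do not affect the output to first order. Let $V$ be their orthogonal complement, and let $r=\dim V$. From now on, $J(x)$ is restricted to $V$, and $B(x)$ is projected onto $V$. The rule *trains all directions* if the columns of the matrices $B(x)$ together span $V$.

### 2.2 Reliability

A *dataset* is a finite set of inputs $x_i$ with frequencies $\mu_i>0$ and targets $s_i=y(\theta,x_i)$. So all datasets are noiseless, and $\theta$ fits them perfectly. A small disturbance $v$ of $\theta$ evolves, to first order, by

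$$v\leftarrow v-\alpha Mv,\qquad M=\sum_i\mu_iB(x_i)J(x_i).\tag{1}$$

We distinguish two failures.

- The rule is *unstable* on the dataset if $M$ has a negative real eigenvalue. Then $\theta$ is an exponentially unstable fixed point for every learning rate.
- The rule *stalls* on the dataset if $Mv=0$ for some $v$ such that $J(x_i)v\ne0$ for some $i$. Then Eq. (1) never corrects this training error.

The rule is *reliable at* $\theta$ if neither failure occurs on any dataset. This is a weak notion of convergence: it holds whenever Eq. (1), with a small enough learning rate, removes the training error on every dataset.

## 3 Reliable Learning Is Backpropagation

We say that a rule has *BP form* if

$$B(x)=P\,J(x)^\top C(x)\quad\text{for all }x\in X,\tag{2}$$

where $C(x)$ is a $k\times k$ matrix, and $P$ is an invertible map on $V$ that depends on neither the input nor the dataset. Such a rule reweights the output error, backpropagates it exactly, and applies a fixed preconditioner. For one output, $C(x)$ is just a learning rate for each example.

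We need a condition on the model alone. A nonempty finite set $S\subset X$ *pins* a plane $\Pi=\operatorname{span}(v,u)\subset V$ if

1. $\bigcap_{x\in S}\ker J(x)=\Pi$, and
2. the map $x\mapsto(J(x)v,J(x)u)\in\mathbb R^{2k}$ has a surjective derivative at each point of $S$.

The model is *rich* at $\theta$ if every nonempty open subset of $X$ contains a set that pins some plane. Theorems 3.2 and 4.1 give simple sufficient conditions.

**Theorem 3.1.** *If the model is rich at $\theta$, then every rule that satisfies A1 to A3 and is reliable at $\theta$ has BP form, with $C(x)$ invertible for all $x$.*

For a single output, the failure can be taken to be instability.

**Theorem 3.2.** *Let $k=1$, and suppose that $J,\partial_1J,\dots,\partial_dJ$ span at least three dimensions at some input. Then the model is rich. If a rule satisfies A1 to A3, trains all directions, and does not have BP form, then it is unstable on a dataset of at most $r$ examples. The inputs can be chosen in any given nonempty open subset of $X$.*

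This theorem assumes no particular architecture. The instability is also robust. An eigenvalue with negative real part survives small changes of the inputs and frequencies, and the addition of sufficiently rare examples.

The dimension hypothesis cannot be dropped. For $d=1$, $J=(1,x)$, and $B=(1,x^3)^\top$, the matrix $M$ has positive trace, and it has positive determinant once there are two distinct inputs. This rule is reliable but does not have BP form.

To obtain an exact characterization, we also let the examples change over time. A rule is *order-safe* if all finite products of matrices $\exp(-tB(x)J(x))$, with $t\ge0$ and $x\in X$, are bounded by a common constant.

**Theorem 3.3.** *In a rich model, a reliable rule satisfying A1 to A3 is order-safe if and only if it has BP form with $P$ symmetric positive definite and $C(x)+C(x)^\top\succeq0$ for all $x$. In any model, a rule of this form with $C(x)+C(x)^\top\succ0$ is both reliable and order-safe.*

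The idea behind the proofs is as follows. If no mixture of examples amplifies a disturbance $v$, then all updates caused by $v$ lie in a half-space, with some normal $w(v)$. Inputs at which $v$ causes no error determine this normal up to scale. They also force the map $v\mapsto w(v)$ to send planes into planes. By projective geometry, the map is then linear up to scale, and its inverse transpose is $P$.

## 4 Hebbian Rules in Deep Networks

As in [7], we number the layers from the output $0$ to the input $L\ge2$, with widths $n^0=k,\dots,n^L=d$. A *logistic network* is given by

$$h^L=x,\qquad y^l=W^{l+1}h^{l+1}+b^{l+1},\qquad h^l=f(y^l)\quad(1\le l<L),$$

with output $y^0$ and $f(z)=1/(1+e^{-z})$. Let $D^l=\operatorname{diag}\big(h^l_i(1-h^l_i)\big)$. The BP error in layer $l$ is $\Gamma^le$, where

$$\Gamma^0=I,\qquad \Gamma^l=D^l(W^l)^\top\Gamma^{l-1}.$$

The weights are *generic* if, in each $W^l$, all square minors are nonzero and the rows are linearly independent over $\mathbb Q$. Almost all weights are generic. The network is *wide enough* if either

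- $k=1$ and $n^1,\dots,n^L\ge2$, or
- $n^1\ge4k+2$ and $n^2,\dots,n^L\ge2k+1$.

A rule satisfying A1 to A3 is *Hebbian* if, to first order in $e$,

$$\Delta W^{l+1}=\alpha\,\varepsilon^l(h^{l+1})^\top,\qquad\Delta b^{l+1}=\alpha\,\varepsilon^l,\qquad\varepsilon^l=E^l(x)e.\tag{3}$$

We make no assumption about the circuit that produces the teaching signals $\varepsilon^l$.

**Theorem 4.1.** *A wide enough logistic network with generic weights is rich, and $V=\mathbb R^p$. Every Hebbian rule that is reliable at these weights satisfies*

$$E^l(x)=G^l\,\Gamma^l(x)\,C(x)\qquad(0\le l<L),\tag{4}$$

*where the $G^l$ are constant invertible matrices, and $C(x)$ is invertible and common to all layers.*

So the BP errors for the output error $C(x)e$ can be read off each layer by a fixed linear decoder.

Now consider the *feedback rule* $\varepsilon^0=e$, $\varepsilon^l=D^lR^l\varepsilon^{l-1}$, where the feedback matrices $R^l$ do not depend on $x$. It includes feedback alignment [3] and sign-symmetry [5].

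**Corollary 4.2.** *In the setting of Theorem 4.1, a reliable feedback rule satisfies*

$$R^l=G^l(W^l)^\top(G^{l-1})^{-1}\qquad(1\le l<L),\tag{5}$$

*with $G^l$ diagonal for $l\ge1$. Suppose that $k=1$ and that no $R^l$ has a zero row. If Eq. (5) holds with $G^0=1$ and positive diagonal $G^l$, then the rule is reliable. Otherwise, it is unstable on some dataset.*

For example, take one output and perfectly symmetric weights, and change a single feedback weight between two hidden layers by any nonzero amount. Eq. (5) requires the matrix of ratios $R^l_{ij}/W^l_{ji}$ to have rank one, but it now has rank two. Hence some dataset makes the solution unstable.

## 5 When Can a PCN Update Its Weights?

The PCN [6] associated with a logistic network has value nodes $\xi^l$ and error nodes $\varepsilon^l=\xi^l-W^{l+1}f(\xi^{l+1})-b^{l+1}$, where $f(\xi^L)$ stands for the input $x$. The hidden value nodes start at their feedforward values, and $\xi^0$ is clamped to the target. Inference then descends the energy $\frac12\sum_l|\varepsilon^l|^2$ with step $\gamma$:

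$$\Delta\xi^l=\gamma\big(-\varepsilon^l+f'(\xi^l)\odot(W^l)^\top\varepsilon^{l-1}\big)\qquad(1\le l<L).\tag{6}$$

A *schedule* assigns to each layer $0\le l<L$ a moment $t_l\in\{l,l+1,\dots\}\cup\{\infty\}$. At that moment, the updates $\alpha\varepsilon^lf(\xi^{l+1})^\top$ of the weights and $\alpha\varepsilon^l$ of the biases are recorded, and they are applied after inference. Moments before $l$ are excluded, because the error has not yet arrived. The moment $\infty$ denotes the local energy minimum near the feedforward state, which is unique for small $e$.

Z-IL is the schedule $t_l=l$ with $\gamma=1$. Inference learning (IL) uses a common moment $t_c$ for all layers.

**Theorem 5.1.** *Consider a logistic PCN with one output, at least two hidden layers, input and hidden widths at least two, generic weights, and $0<\gamma\le1$. The schedules $t_l=l$ (all $l$) and $t_l=\infty$ (all $l$) are reliable. Every other schedule is unstable on some dataset of at most $p$ examples.*

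The timing condition of Z-IL was introduced to match BP. Theorem 5.1 shows that stability alone singles it out among all finite schedules. Table 1 summarizes the consequences.

Table 1: Rules and their properties in the setting of Theorem 5.1.

| Rule | Reliable | Unstable on some dataset |
|---|---|---|
| BP and Z-IL | ✓ | ✗ |
| IL at equilibrium | ✓ | ✗ |
| IL stopped at any finite $t_c\ge L-1$ | ✗ | ✓ |
| Feedback rule without zero rows that violates Eq. (5) | ✗ | ✓ |

## 6 Related Work

One line of research shows that BP can be implemented locally. It includes the approximation in [6], the exact result in [7], its extension to general computation graphs [8], and recent work on augmented Lagrangian dynamics [9] and on wide and deep limits [10]. Our results concern the converse. That equilibrated predictive coding rescales the output error is known from linear networks [11], and the two positive cases of Theorem 5.1 rest on this observation and on [7]. Its new content is the exclusion of all other schedules.

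A second line argues that learning must be related to gradients. Baldi and Sadowski [12] compare learning channels and argue for the optimality of BP, and Richards and Kording [13] observe that small beneficial updates have a component along the gradient. Shoji et al. [14] prove that a rule that decreases a loss can be written as natural gradient descent. Their metric is constructed from the update and the gradient, so it changes with the dataset, and it also accommodates feedback alignment. In Eq. (2), a single $P$ serves all datasets, which is what makes the conclusion restrictive.

A third line studies particular non-gradient rules. Feedback alignment converges in overparameterized two-layer networks [15], and sign-diverse plasticity can destabilize solutions [16]. The closest precursor known to us comes from adaptive filtering. For a single linear unit, taking signs of the regressor, or distorting it nonlinearly, allows certain inputs to destabilize learning [17, 18]. Baird's counterexample [19] plays a similar role for temporal-difference learning. We classify all rules satisfying A1 to A3, in nonlinear models and with several outputs.

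Finally, our tools have classical sources. Lemma A.4 is an analytic case of the local fundamental theorem of projective geometry (see [20]), and we include its short proof. The norm used for Theorem 3.3 is the standard common Lyapunov norm of switched systems [21]. The independence of neural activities follows from Ax's theorem [22], and is related in spirit to Fefferman's identifiability theorem [23].

## 7 Summary and Outlook

In rich analytic networks, a smooth, additive, error-driven rule that reliably maintains a solution must compute BP at that solution, to first order and up to the two factors in Eq. (2).

The scope of this statement is limited in several ways. It constrains the mean update, and not the mechanism that produces it. It holds at given weights, so a rule repelled from one solution may still reach another. It does not cover ReLU networks across their linear regions, weight decay, or optimizers whose internal state adapts to the dataset. It also leaves higher-order terms in the error free, so it is compatible with the benefits reported for equilibrated PCNs [24].

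Most importantly, the datasets are worst-case, and we prove no lower bound on the growth rate of the instability. Determining this rate for natural data would show how precisely a brain needs to approximate BP over a lifetime.

## Broader Impact

This work is theoretical. For neuroscience, Eq. (4) suggests testing whether the signals that drive plasticity in a well-trained circuit are a fixed linear transform of BP errors. For neuromorphic engineering, the results show that close alignment with the gradient does not by itself certify stability.

## A Supplementary Material

### A.1 Proof of Theorems 3.1 and 3.2

For $S\subseteq X$, define two subspaces of $V$:

$$K(S)=\bigcap_{x\in S}\ker J(x),\qquad K^*(S)=\bigcap_{x\in S}\ker B(x)^\top.$$

Let $Z(v)$ be the set of *regular zeros* of $x\mapsto J(x)v$, that is, zeros at which the derivative is surjective. A *witness* of $v$ is a nonzero $w\in V$ such that

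$$w^\top B(x)J(x)v\ge0\quad\text{for all }x\in X.\tag{7}$$

We first record some facts about pinning. Let $S_0$ pin $\Pi_0$. Then $r\ge3$, since $J(x)\ne0$, and $S_0\subseteq Z(v)$ for every nonzero $v\in\Pi_0$. If $\Pi$ is a plane near $\Pi_0$, the implicit function theorem moves $S_0$ to a nearby set $S$ of common zeros of $\Pi$, at which the derivative stays surjective. The dimension of a kernel cannot increase under small perturbations, so $S$ pins $\Pi$.

Fix a nonzero $v_0\in\Pi_0$. Every $v$ near $v_0$ lies in two distinct planes near $\Pi_0$, and $Z(v)$ contains pinning sets of both. Hence

$$K(Z(v))=\mathbb Rv\quad\text{for all }v\text{ near }v_0.\tag{8}$$

Both theorems follow by checking the hypotheses of Lemma A.3 below.

*Proof of Theorem 3.1.* Take $S_0,\Pi_0,v_0$ as above. Lemma A.2 gives hypothesis (i) of Lemma A.3, and together with Eq. (8), it gives (ii).

If $v,v'$ near $v_0$ are independent, then $K(Z(v)\cup Z(v'))=0$ by Eq. (8). Lemma A.2 then gives $K^*(Z(v))\cap K^*(Z(v'))=0$, and Lemma A.1 gives (iii). So the rule has BP form.

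Finally, $J(x)$ is surjective, and the rule does not stall on the single input $x$. Thus $B(x)$ is injective, and $C(x)$ is invertible. ∎

*Proof of Theorem 3.2.* Consider the following conditions on inputs $x_1,\dots,x_{r-1}$, viewing values of $J$ as vectors in $V$.

- (a) The $J(x_i)$ are independent.
- (b) For each $i\le r-2$, the vectors $J(x_1),\dots,J(x_{r-2})$ and the partial derivatives of $J$ at $x_i$ span $V$.
- (c) For each $i\le r-1$, the same holds with $J(x_1),\dots,J(x_{r-1})$.
- (d) The $B(x_i)$ are independent.

Each condition can be met separately, for each index $i$. For (b), choose $x_i$ such that $J(x_i)$ and two of its derivatives are independent, and complete them to a basis with $r-3$ values of $J$. Conditions (a) and (c) are similar, and (d) can be met if the rule trains all directions. Each condition states that an analytic function on $X^{r-1}$ is nonzero, so they hold simultaneously on a dense set.

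By (a) and (b), the set $S_0=\{x_1,\dots,x_{r-2}\}$ pins $\Pi_0=K(S_0)$. This proves richness.

Now suppose that the rule trains all directions and is never unstable. Let $v_0$ span $K(\{x_1,\dots,x_{r-1}\})$. By (c), all $x_i$ lie in $Z(v_0)$. So (d) gives hypotheses (i) and (ii) of Lemma A.3.

Suppose that (iii) fails for $v,v'$. Then some $w$ is a witness of both $v$ and $u=\pm v'$, and hence it satisfies Eq. (7) for $v+tu$ whenever $t\ge0$. By Eq. (8), there is an $x_*\in Z(v)$ with $J(x_*)u\ne0$. The function

$$t(x)=-\frac{J(x)v}{J(x)u}$$

vanishes at $x_*$ and has a nonzero gradient there. So it is positive on a nonempty open set of points close to $x_*$. Each such $x$ lies in $Z(v+t(x)u)$, and Lemma A.1 gives $B(x)^\top w=0$. By analyticity, this holds on all of $X$, although the rule trains all directions. This contradiction proves (iii), so the rule has BP form.

Consequently, a rule without BP form has $Mv=-\lambda v$ for some dataset, some $v\ne0$, and some $\lambda>0$. Then $-v$ lies in the convex cone generated by the vectors $B(x_i)J(x_i)v$. By Carathéodory's theorem, $r$ of them suffice.

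Finally, by analyticity, replacing $X$ with an open ball inside it changes neither the hypotheses nor whether the rule has BP form. ∎

**Lemma A.1.** *If the rule is never unstable, then every $v\ne0$ has a witness. Every witness of $v$ lies in $K^*(Z(v))$.*

*Proof.* The convex cone generated by the vectors $B(x)J(x)v$ does not contain $-v$, since otherwise $Mv=-v$ for some dataset. A convex cone other than $V$ lies in a closed half-space, whose inward normal is a witness.

Let $w$ be a witness, and let $x\in Z(v)$. Choose a direction $\zeta$ in which $J(\cdot)v$ has derivative $-B(x)^\top w$ at $x$. At $x+t\zeta$, the left side of Eq. (7) equals $-t|B(x)^\top w|^2+o(t)$. Hence $B(x)^\top w=0$. ∎

**Lemma A.2.** *If the rule never stalls, then $\dim K^*(S)\le\dim K(S)$ for every $S\subseteq X$.*

*Proof.* Both intersections are attained on a finite subset of $S$. For a dataset on this subset, $\ker M=K(S)$, because the rule does not stall. Also, $K^*(S)\subseteq\ker M^\top$. The kernels of $M$ and $M^\top$ have the same dimension. ∎

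**Lemma A.3.** *Suppose that the rule is never unstable, that $S_0$ pins $\Pi_0$, and that $0\ne v_0\in\Pi_0$. Assume:*

- *(i) $\dim K^*(S_0)\le2$;*
- *(ii) $\dim K^*(Z(v_0))\le1$;*
- *(iii) independent vectors near $v_0$ never have proportional witnesses.*

*Then there are an invertible map $Q$ and an open ball $O$ around $v_0$ such that $K^*(Z(v))=\mathbb RQv$ for all $v\in O$. Moreover, $Q^\top B(x)=J(x)^\top C(x)$ on $X$ for an analytic $C$, so the rule has BP form with $P=Q^{-\top}$.*

*Proof.* Choose a finite $S_1\subseteq Z(v_0)$ with $\dim K^*(S_1)\le1$. By the analytic implicit function theorem, its points continue analytically to a set $S_1(v)\subseteq Z(v)$, for $v$ in a small ball $O$ around $v_0$.

The space $K^*(S_1(v))$ has dimension at most one, and it contains $K^*(Z(v))$, which is nonzero by Lemma A.1. So both spaces are the same line. As the kernel of an analytic matrix of constant rank, this line is spanned by an analytic vector $w(v)$, after shrinking $O$. The line depends only on $\mathbb Rv$, and it contains all witnesses of $v$.

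In affine charts of the projective space of $V$, the map $\mathbb Rv\mapsto\mathbb Rw(v)$ becomes an analytic map $\varphi$ from a ball in $\mathbb R^{r-1}$ to $\mathbb R^{r-1}$. It is injective by (iii).

Every plane $\Pi$ near $\Pi_0$ is pinned by a set $S$ near $S_0$, and $\dim K^*(S)\le2$ by (i). For $v\in\Pi\cap O$, we have $w(v)\in K^*(S)$. Thus $\varphi$ sends an open set of lines into lines. By Lemma A.4, there is an invertible $Q$ with $w(v)\wedge Qv=0$ on an open subset of $O$. By analyticity, this holds on all of $O$.

Now fix $x_1\in S_0$. For $x$ near $x_1$, the projection of $v_0$ onto $\ker J(x)$ is close to $v_0$, since $J$ has constant rank. Hence the vectors $v\in O$ with $x\in Z(v)$ form a nonempty open subset of $\ker J(x)$. Each of them satisfies $B(x)^\top Qv=0$, so $B(x)^\top Q$ vanishes on $\ker J(x)$. Equivalently,

$$Q^\top B=J^\top C,\qquad\text{where }C=(JJ^\top)^{-1}JQ^\top B.$$

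This analytic identity holds near $x_1$, and therefore on $X$. ∎

**Lemma A.4.** *Let $\Omega\subset\mathbb R^n$ be an open ball, $n\ge2$, and let $\varphi:\Omega\to\mathbb R^n$ be analytic and injective. Suppose that $\varphi$ maps the segment $[a,b]$ into a line for all $(a,b)$ in a nonempty open subset of $\Omega^2$. Then $\varphi$ agrees with an invertible projective transformation on a nonempty open set.*

*Proof.* The expression

$$\big(\varphi(b)-\varphi(a)\big)\wedge\big(\varphi((1-t)a+tb)-\varphi(a)\big)$$

is analytic on $\Omega^2\times(0,1)$ and vanishes on an open set. So it vanishes everywhere.

By injectivity and the constant rank theorem, the derivative of $\varphi$ is invertible somewhere. After affine changes of coordinates, this point is $0$, with $\varphi(0)=0$ and derivative $I$. Setting $a=0$, dividing by $t$, and letting $t\to0$ gives $b_i\varphi_j(b)=b_j\varphi_i(b)$. Thus $\varphi_1$ is divisible by $b_1$, and $\varphi(b)=\rho(b)b$ near $0$, with $\rho$ analytic and $\rho(0)=1$.

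Let $a,b$ be small and independent. For $c=a$, $c=b$, and $c=(1-t)a+tb$, the vectors $(c,1/\rho(c))$ are multiples of $(\varphi(c),1)$, so these three vectors are dependent. Their first components determine the coefficients of the relation, which shows that $1/\rho$ is affine on $[a,b]$. By continuity, $1/\rho$ is affine near $0$. Hence $\varphi(b)=b/(1+\ell(b))$ for a linear form $\ell$. ∎

### A.2 Proof of Theorem 3.3

*Sufficiency.* Along $\dot v=-B(x)J(x)v$, we have

$$\tfrac{d}{dt}\,v^\top P^{-1}v=-(Jv)^\top(C+C^\top)Jv\le0,$$

so the rule is order-safe. Now let $C+C^\top\succ0$, and suppose that $Mv=-\lambda v$ with $v\ne0$ and $\lambda\ge0$. Then

$$\sum_i\mu_i\,(J(x_i)v)^\top C(x_i)J(x_i)v=-\lambda\,v^\top P^{-1}v\le0.$$

So all $J(x_i)v$ vanish, and $\lambda=0$. Hence the rule is reliable.

*Necessity.* Take $Q$, $O$, $C$, and $x_1\in S_0$ from Lemma A.3, which applies by the proof of Theorem 3.1. Let $\nu(v)=\sup_\Phi|\Phi v|$, where $\Phi$ ranges over the products in the definition of order-safety. This is a norm, and it does not increase along any flow $\exp(-tB(x)J(x))$.

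Therefore, every subgradient $w$ of $\nu$ at $v\ne0$ is a witness of $v$. It also satisfies $w^\top v=\nu(v)>0$. For $v\in O$, these two facts determine $w$. So $\nu$ is differentiable on $O$, the quantity $v^\top Qv$ is nonzero there, and

$$\nabla\log\nu(v)=\frac{Qv}{v^\top Qv}.\tag{9}$$

The right side is smooth, so its derivative is symmetric. On the hyperplane $(Qv)^\perp$, this derivative is the bilinear form $Q/(v^\top Qv)$. Hence the form $Q-Q^\top$ vanishes on an open set of hyperplanes. As $r\ge3$, it vanishes on an open set of pairs of vectors, so $Q=Q^\top$.

Eq. (9) now integrates to $\nu(v)^2=v^\top Qv$ on $O$, after multiplying $Q$ and $C$ by a nonzero constant. Since $\nu^2$ is convex and $Q$ is invertible, $Q\succ0$. Thus $Qv$ is a witness of each $v\in O$, and Eq. (7) reads $(Jv)^\top C\,Jv\ge0$. The set $J(x_1)O$ is a neighborhood of $0$, so $C(x_1)+C(x_1)^\top\succeq0$.

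By richness, we can repeat this argument with a pinning set inside any open subset of $X$, obtaining $Q',O',C',x_1'$. For $v\in O'$, the function $B^\top Qv=C^\top Jv$ vanishes on $Z(v)$, so $Qv\in\mathbb RQ'v$. Thus $Q'^{-1}Q$ has an open set of eigenvectors and is a scalar. This scalar is positive, because $Q$ and $Q'$ are positive definite. So $C$ is a positive multiple of $C'$. It follows that $C+C^\top\succeq0$ on a dense set, and hence everywhere. ∎

### A.3 Proof of Theorem 4.1 and Corollary 4.2

Let $N$ be the number of hidden neurons. By Lemma A.5 below, the $d$ inputs and the $N$ hidden activities are algebraically independent on $X$. We may therefore treat them as formal variables in polynomial and rational identities. The diagonal entries of the $D^l$ are then algebraically independent as well.

*Proof of Theorem 4.1.* Lemma A.6 gives $V=\mathbb R^p$.

**Rank of the last hidden layer.** The Jacobian of $x\mapsto h^1$ is $D^1W^2\cdots D^{L-1}W^L$. Let $m\le\min(n^1,\dots,n^L)$, and choose any $m$ rows and $m$ columns. Replace each $D^l$ with a projection onto $m$ coordinates, using the chosen rows for $D^1$. The corresponding minor becomes a product of nonzero minors. So any $m$ coordinates of $h^1$ have independent differentials almost everywhere.

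For $k=1$, the entries of $J$ include $1$, $h^1_1$, and $h^1_2$. Richness then follows from Theorem 3.2.

**A candidate plane for general $k$.** Write $h=h^1$ and $W=W^1$, with columns $W_j$. For every weight direction $z$,

$$J(x)z=\beta+Yh+\sum_jW_j\,(h_j-h_j^2)\,q_j.\tag{10}$$

Here, $(\beta,Y)$ is the output-layer part of $z$, and $q_j$ is the derivative of $y^1_j$ along $z$. Each $q_j$ is a polynomial in the variables of layers $2,\dots,L$.

Split the neurons of layer 1 into $I_1=\{1,\dots,k\}$, $I_2=\{k+1,\dots,2k\}$, and the remaining set $T$. Choose disjoint sets $T_1,T_2\subseteq T$ of size $k+1$.

Define a direction $v$ as follows. In the hidden layers, it only raises the biases of $T_1$, so $q$ is the indicator of $T_1$. In the output layer, it has $Y_{I_1}=I$ and $Y_{I_2}=0$, while $Y_T$ and $\beta$ are free. Define $u$ in the same way, with the indices 1 and 2 exchanged. The $2k$ components of $(Jv,Ju)$ are then

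$$h_o-\pi_o(h_T),\qquad o=1,\dots,2k,$$

where the $\pi_o$ are quadratic polynomials whose affine parts we may choose freely. Their quadratic parts are $\sum_{j\in T_1}W_{ij}h_j^2$ and $\sum_{j\in T_2}W_{ij}h_j^2$, for $1\le i\le k$. These are $2k$ independent linear forms in the variables $h_j^2$.

In any given open set, choose $x_0$ such that $x\mapsto h_T$ has rank at least $2k+1$ at $x_0$, and every nontrivial rational combination of hidden pre-activations has a nonzero differential $\omega$ at $x_0$. By the first step and Lemma A.5, almost every point qualifies.

As the linear part of $\pi_o$ varies, the differential of $h_o-\pi_o$ at $x_0$ ranges over an affine space of dimension at least $2k+1$. This space is not contained in the span of $2k$ covectors. So, for almost every choice of the linear parts, these $2k$ differentials and $\omega$ are independent, for each of the countably many $\omega$. Fix such a choice, and choose the constant terms so that $h_o=\pi_o$ at $x_0$.

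Near $x_0$, the common zero set of $Jv$ and $Ju$ is now a connected analytic manifold $\mathcal Z$ of dimension $d-2k\ge1$. On it, the derivative of $(Jv,Ju)$ is surjective, and no nontrivial rational combination of hidden pre-activations is constant. By Lemma A.5, the inputs and activities have transcendence degree at least $N+d-2k$ on $\mathcal Z$. Since $h_o=\pi_o(h_T)$ there, the $N+d-2k$ variables other than $h_1,\dots,h_{2k}$ are algebraically independent on $\mathcal Z$.

**The plane is pinned.** Let $Jz=0$ on $\mathcal Z$. Substituting $h_o=\pi_o$ into Eq. (10) then gives the zero polynomial. We compare terms by their degree in $h_T$.

In degree four, the squares of the quadratic parts of the $\pi_o$ are linearly independent, and their coefficients are $-q_oW_o$. Hence $q_o=0$ for $o\le2k$.

In degree two, the coefficient of $h_j^2$ gives

$$Y_{I_1}W_j=q_jW_j\ \ (j\in T_1),\qquad Y_{I_2}W_j=q_jW_j\ \ (j\in T_2),$$

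and $q_j=0$ for all other $j\in T$. The constant $k\times k$ matrix $Y_{I_1}$ thus has $k+1$ eigenvectors, any $k$ of which are independent. So $Y_{I_1}=\lambda I$, and $q_j=\lambda$ on $T_1$. Likewise, $Y_{I_2}=\lambda'I$, and $q_j=\lambda'$ on $T_2$.

For the direction $z-\lambda v-\lambda'u$, only $\beta+Y_Th_T$ remains in Eq. (10). It vanishes on $\mathcal Z$, so it vanishes identically. As $V=\mathbb R^p$, we obtain $z=\lambda v+\lambda'u$. Hence $K(\mathcal Z)=\operatorname{span}(v,u)$, and finitely many points of $\mathcal Z$ pin this plane. This proves richness.

**Hebbian rules.** By Theorem 3.1, $BC^{-1}=PJ^\top$. So every row of $BC^{-1}$, transposed, belongs to the space $\mathcal A$ of Lemma A.6. By Eq. (3), these rows include $E^l_iC^{-1}$ and $h^{l+1}_jE^l_iC^{-1}$ for all $j$, where $E^l_i$ is row $i$ of $E^l$. Lemma A.6 now gives $E^lC^{-1}=G^l\Gamma^l$ with $G^l$ constant.

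Since the columns of the matrices $J(x)^\top$ span $\mathbb R^p$, the map $P$ acts on $(W^{l+1},b^{l+1})$ as left multiplication by $G^l$. So each $G^l$ is invertible. ∎

The last step has a variant that we use twice:

**(∗)** *For $k=1$, Eq. (4) holds with invertible $G^l$ and a scalar function $C\not\equiv0$ for every Hebbian rule that trains all directions and is never unstable.*

Indeed, Theorem 3.2 gives BP form with $C\not\equiv0$. We argue as above on the open set where $C\ne0$, and extend the result by analyticity.

*Proof of Corollary 4.2.* Since $E^0=I$, Eq. (4) gives $C=(G^0)^{-1}$. For $l\ge1$, row $i$ of $E^l$ vanishes when the formal variable $h^l_i$ is set to zero. The rows $j\ne i$ of $\Gamma^l$ do not involve this variable, and they are independent by Lemma A.6. Hence $G^l$ is diagonal.

The recursion for $E^l$ now reads $D^lR^lG^{l-1}\Gamma^{l-1}=D^lG^l(W^l)^\top\Gamma^{l-1}$. As the rows of $\Gamma^{l-1}$ are independent, Eq. (5) follows.

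Now let $k=1$, with no zero rows in any $R^l$. By induction on $l$, the entries of $E^l$ are independent homogeneous polynomials of degree $l$ in the entries of the $D^m$. By Lemma A.7, the rule trains all directions. If it is never unstable, then (∗) and the preceding argument give Eq. (5), and we may normalize $G^0=C=1$.

The matrix $P$ is then diagonal. Choose a dataset for which $\Sigma=\sum_i\mu_iJ(x_i)^\top J(x_i)$ is positive definite. The matrix $M=P\Sigma$ is similar to $\Sigma^{1/2}P\Sigma^{1/2}$, which has a negative eigenvalue unless all gains are positive. Conversely, positive gains give a reliable rule by Theorem 3.3. ∎

**Lemma A.5.** *Let $\mathcal Z\subseteq X$ be a connected analytic submanifold of positive dimension, on which no nontrivial rational combination of the hidden pre-activations $y^l_i$ is constant. Then the inputs and hidden activities, restricted to $\mathcal Z$, have transcendence degree at least $N+\dim\mathcal Z$ over $\mathbb R$. For generic weights, $\mathcal Z=X$ satisfies the hypothesis.*

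*Proof.* We use the following case of Ax's theorem [22]. If analytic functions $u_1,\dots,u_m$ on a connected manifold are linearly independent over $\mathbb Q$ modulo constants, then

$$\operatorname{trdeg}_{\mathbb R}\mathbb R(u_1,\dots,u_m,e^{u_1},\dots,e^{u_m})\ge m+\operatorname{rank}(du_1,\dots,du_m),$$

where the rank is the generic rank.

Add to the $N$ pre-activations a basis $\ell_1,\dots,\ell_d$ of linear forms in $x$, keeping all $N+d$ functions independent over $\mathbb Q$ modulo constants on $\mathcal Z$. This is possible because some linear form is nonconstant on $\mathcal Z$, so each of the countably many forbidden relations excludes only a null set of choices.

Ax's bound for these functions is $N+d+\dim\mathcal Z$. Since $e^y=h/(1-h)$, and pre-activations are affine in the inputs and activities, the field is generated by the inputs, the activities, and the $d$ functions $e^{\ell_j}$. Removing the latter lowers the transcendence degree by at most $d$.

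For the last claim, we use induction from the input. Suppose that the variables in the layers above $l$ are algebraically independent. The pre-activations of layers $l,\dots,L-1$ are affine in these variables, different layers use disjoint variables, and the rows of each weight matrix are independent over $\mathbb Q$. So the hypothesis holds for the subnetwork formed by these layers. The first claim then adds layer $l$ to the independent variables. ∎

**Lemma A.6.** *Let the weights be generic, with $n^1,\dots,n^L\ge2$. Let $\mathcal A=\{x\mapsto J(x)z: z\in\mathbb R^p\}$, and let $g^l_i=\partial y^0/\partial y^l_i$ be the transposed rows of $\Gamma^l$. Then the $g^l_i$ are linearly independent functions, and $V=\mathbb R^p$. If $F\in\mathcal A$ and $h^{l+1}_jF\in\mathcal A$ for all $j$, then $F\in\operatorname{span}_i\,g^l_i$.*

*Proof.* The $g^0_i$ are the unit vectors. For $m\ge1$,

$$g^m_i=h^m_i(1-h^m_i)\,\tilde g^m_i,\qquad\tilde g^m_i=\sum_jW^m_{ji}\,g^{m-1}_j.$$

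By induction, $\tilde g^m_i\ne0$, and the $g^m_i$ of each layer are independent, because each carries its own variable $h^m_i$. The elements of $\mathcal A$ are the sums

$$\sum_{m=0}^{L-1}\sum_i\lambda^m_i(h^{m+1})\,g^m_i,$$

where the $\lambda^m_i$ are affine functions whose coefficients are the entries of $z$. Such a sum has two properties.

- (a) Each monomial involves at most one variable from each layer, and the layers involved form an initial segment $1,2,\dots$
- (b) If $m\ge1$ is the largest index with some $\lambda^m_i\ne0$, then the coefficient of $(h^m_i)^2$ is $-\lambda^m_i\tilde g^m_i\ne0$.

By (b), the sum vanishes only if $z=0$. So $V=\mathbb R^p$, and all the $g^l_i$ are independent.

Now let $F$ be as in the statement. If $F$ involved a variable of layer $l+1$, then multiplying by a different variable of that layer would violate (a). So, again by (a), $F$ involves only layers up to $l$. Then $h^{l+1}_1F$ contains no squared variable from a layer above $l$. By (b), its expansion uses only indices $m\le l$. Comparing the coefficients of $h^{l+1}_1$ expresses $F$ as a constant combination of the $g^l_i$. ∎

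**Lemma A.7.** *Let $k=1$, and let the weights be generic. If the $E^l_i$ of a Hebbian rule, over all $l$ and $i$, are linearly independent rational functions of the entries of the $D^m$, then the rule trains all directions.*

*Proof.* A vector orthogonal to all $B(x)$ gives an identity $\sum_{l,i}\lambda^l_i(h^{l+1})E^l_i=0$ with affine $\lambda^l_i$. Each $E^l_i$ is even in every variable $h^m_j-\frac12$. The part of the identity that is odd in $h^{l+1}_j-\frac12$ shows that the coefficients of this variable vanish. The remaining identity shows that the constant terms vanish. ∎

### A.4 Proof of Theorem 5.1

Each schedule defines a Hebbian rule. Let $A_l=W^lD^l$ for $1\le l<L$, and let $A_L=0$. To first order, $\varepsilon^l_t=E^l_te$, where $E^0_0=1$ and $E^l_0=0$ for $l\ge1$. Linearizing Eq. (6) gives

$$
\begin{aligned}
E^0_{t+1}&=E^0_t+\gamma A_1E^1_t-\gamma A_1A_1^\top E^0_t,\\
E^l_{t+1}&=(1-\gamma)E^l_t+\gamma A_l^\top E^{l-1}_t+\gamma A_{l+1}E^{l+1}_t-\gamma A_{l+1}A_{l+1}^\top E^l_t\qquad(l\ge1).
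\end{aligned}
$$

So $E^l_t$ is a polynomial in the entries of the $D^m$, given by a sum over walks of length $t$ from layer $0$ to layer $l$. We need four facts, the first three for finite $t\ge l$.

**(a)** We have $E^l_l=\gamma^l\Gamma^l$, and the lowest-degree part of $E^l_t$ is a positive multiple of $\Gamma^l$. Indeed, the walks of degree $l$ use only upward steps and the nonnegative scalars $1$ and $1-\gamma$. The walk that waits at layer 0 has positive weight.

**(b)** The degree of $E^l_t$ in $D^1$ exceeds that of $\Gamma^l$ by exactly $2(t-l)$. Apart from one upward step between each pair of consecutive layers up to $l$, a walk has $t-l$ steps. Each has degree at most two in $D^1$, with equality only for $-\gamma A_1A_1^\top$. So the top part is $\gamma^l(-\gamma A_1A_1^\top)^{t-l}\Gamma^l$, where $A_1A_1^\top$ is a nonzero scalar polynomial.

**(c)** By the same count, the part of $E^1_t$ of degree $2(t-1)$ in $D^2$ is $\gamma(-\gamma A_2A_2^\top)^{t-1}\Gamma^1$.

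**(d)** At equilibrium, $E^l_\infty=A_l^\top E^{l-1}_\infty$. Telescoping the linearized definition of the error nodes gives $\sum_l(\Gamma^l)^\top\varepsilon^l=e$. Hence

$$E^l_\infty=\Gamma^l/\sigma,\qquad\sigma=\sum_{m=0}^{L-1}|\Gamma^m|^2,$$

and $\sigma$ has degree two in $D^1$.

By (a), the schedule $t_l=l$ has BP form with positive diagonal $P$ and $C=1$. By (d), the schedule $t_l=\infty$ has BP form with $P=I$ and $C=1/\sigma>0$. Both are reliable by Theorem 3.3.

Conversely, take a schedule that is never unstable. By (a) and (d), the lowest-degree part of each $E^l_{t_l}$, as a power series, is a positive multiple of $\Gamma^l$. The entries of $\Gamma^l$ are independent and homogeneous of degree $l$, so all entries of all $E^l_{t_l}$ are independent. By Lemma A.7 and (∗),

$$E^l_{t_l}=C\,G^l\Gamma^l\qquad(0\le l<L),\tag{11}$$

with a scalar function $C$ and invertible $G^l$. The entries of $\Gamma^1$ are nonzero multiples of independent variables. We distinguish three cases.

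*Case $2\le t_1<\infty$.* Eq. (11) gives $E^1_{t_1}\wedge G^1\Gamma^1=0$, and the second factor does not involve $D^2$. Extract the part described in (c), and replace $D^2$ with the projection onto coordinate $j$. This part becomes column $j$ of $W^2$, multiplied by a nonzero polynomial. So $G^1\Gamma^1$ is parallel to both of the first two columns of $W^2$. These columns are independent, so $G^1\Gamma^1=0$, a contradiction.

*Case $t_1=1$.* Now $\Gamma^1\wedge G^1\Gamma^1=0$ identically, so $G^1$ is a scalar, and $C$ is constant. For finite $t_l$, Eq. (11) and (b) force $t_l=l$. For $t_l=\infty$, Eq. (11) would read $\Gamma^l=\sigma CG^l\Gamma^l$, whose two sides have different degrees. Hence $t_l=l$ for all $l$.

*Case $t_1=\infty$.* Again $G^1$ is a scalar, and now $\sigma C$ is constant. For finite $t_l$, Eq. (11) would make $\sigma E^l_{t_l}$ a constant multiple of $G^l\Gamma^l$. By (b) and (d), its degree in $D^1$ is too large for this. Hence $t_l=\infty$ for all $l$.

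Every other schedule is therefore unstable on some dataset. By Carathéodory's theorem, as in the proof of Theorem 3.2, at most $p$ examples are needed. ∎
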